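\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\DeclareMathOperator{\tr}{tr}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{The Spectrum of Low-Rank Tasks from One Resolvent Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takanami, Takahashi and Kabashima explain a phase transition in in-context
learning through a theorem on the limiting spectrum of a low-rank task
covariance matrix. Their proof quotes the Marchenko--Pastur law, which
contains the whole difficulty. In this work, we prove the theorem, with
almost sure convergence and for all parameter values, without using any
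result of random matrix theory. One diagonal entry of the resolvent satisfies
an exact scalar recursion, and a single contraction inequality gives both its
limit and the size of its fluctuations. The only probabilistic inputs are
rotational invariance and the fourth moment of a chi-square variable. In
particular, no separate concentration argument for the spectrum is needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

What a transformer can learn in context depends on the tasks it met in
pre-training. \citet{takanami} study this dependence for linear attention
trained on regression tasks from a common low-dimensional subspace. In their
analysis the tasks act through their covariance matrix $S$. Their Theorem~1
identifies the limiting spectrum of $S$, and they use it to locate a phase
transition at the point where the number of tasks equals the dimension of the
subspace.\footnote{This is the only statement that they call a theorem. Their
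``Results'' on the trained predictor come from the non-rigorous replica
method, and we make no claim about them.}

However, their proof is a reduction to the Gaussian Marchenko--Pastur law, and
the theorem is equivalent to that law after rescaling and adding zero
eigenvalues. A self-contained proof must therefore be measured against the
simplest proofs of the law itself. The short proofs that we know have two
probabilistic parts. The first finds the limit of an auxiliary object, such as
the expected resolvent trace or the spectral measure of a tridiagonal model.
The second uses an additional argument to show that the empirical spectrum is
almost surely close to that object.

In this work, we replace both parts by one inequality. We follow a single
diagonal entry of the resolvent. After one row of the data matrix is deleted,
this entry becomes an explicit function of a chi-square variable and an entry
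of the same kind for a smaller matrix. It follows that the largest $L^4$ error
$\varepsilon$ over a range of matrix sizes satisfies
\[
  \varepsilon\le \tfrac12\,\varepsilon+\mathcal{O}(D^{-1/2}),
\]
where $D$ is the ambient dimension. The normalized trace is an average of such
entries, so it obeys the same bound. Since $\varepsilon^4=\mathcal{O}(D^{-2})$
is summable, the convergence is almost sure.

We define the model in Section~\ref{sec:model}, and state the theorem and
compare the proofs in Section~\ref{sec:spectrum}. The complete proof is in
Appendices~\ref{app:lemmas} and~\ref{app:proof}.

\section{Related Work}
\label{sec:related}

\paragraph{Proofs Based on the Trace.}
The limiting law is due to \citet{mp}. \citet{fk} give full accounts of the
moment and Stieltjes transform proofs. The shortest general proof that we know
is that of \citet{yaskov}, who derives an approximate quadratic equation for
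the expected resolvent trace and quotes a martingale bound for its
fluctuations. For Gaussian matrices, \citet{pastur99,pastur05} obtains the
equation by integration by parts. He bounds the variance either by a second
moment identity, following Khorunzhy, or by the Poincar\'e--Nash inequality.
We borrow a device found in \citet{pastur99}: one works far from the spectrum,
where an error term can be absorbed into the left-hand side. We use the
resolvent in the real form that \citet{tv} call the $\eta$-transform.

\paragraph{Proofs Based on Tridiagonal Models.}
Repeated rotations reduce a Gaussian matrix to tridiagonal or bidiagonal form
\citep{trotter,silverstein,de}. The limiting law can then be read from the
spectral measure at the first coordinate; see \citet[Section~3]{virag} for the
semicircle law and \citet[Section~4]{duy} for the Marchenko--Pastur law. Both
return to the empirical spectrum through the Dirichlet distribution of the
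eigenvector weights. These arguments are the closest to ours. Our
Lemma~\ref{lem:recursion} amounts to one step of that reduction combined with
the continued fraction of a Jacobi matrix, and we do not claim the identity as
new. Our contribution is the observation that this one step, estimated in
$L^4$ and maximized over the matrix size, already gives the almost sure law.

\paragraph{Recursions in Distribution.}
Reading the Schur complement formula as a recursion for the law of a resolvent
entry is the idea of the cavity method. See \citet{bp} for a heuristic
treatment of Wigner matrices and \citet{bl} for a rigorous treatment of sparse
graphs. Proving a limit theorem by contracting such a recursion is also a
familiar method \citep{roesler}. None of the results cited in this section is
used in our proof.

\section{Model}
\label{sec:model}

\subsection{Task Matrix}

We need only the task distribution of \citet{takanami}.\footnote{The symbols
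are collected in Appendix~\ref{app:notation}.} Let $A\in\R^{D\times r}$
satisfy $A^\top A=I_r$. Let $V\in\R^{r\times M_0}$ be a \emph{standard
Gaussian matrix}, meaning that its entries are independent
$\mathcal{N}(0,1)$ variables. Its columns $\mathbf{v}^\mu$ define the tasks
$\mathbf{w}^\mu=\sqrt{D/r}\,A\mathbf{v}^\mu$, and the \textbf{task matrix} is
\begin{equation}
  S=\frac1{M_0}\sum_{\mu=1}^{M_0}\mathbf{w}^\mu{\mathbf{w}^\mu}^\top
   =\frac{D}{rM_0}\,AVV^\top A^\top .
  \label{eq:S}
\end{equation}
Its empirical spectral distribution is $\nu_D=D^{-1}\sum_{j=1}^D\delta_{s_j}$,
where $s_1,\dots,s_D\ge0$ are its eigenvalues.

\subsection{High-Dimensional Limit}

We let $D\to\infty$ with
\[
  r/D\to\rho\in(0,1],\qquad M_0/D\to\kappa\in(0,\infty).
\]
Here $\rho$ is the \textbf{task difficulty} and $\kappa$ is the \textbf{task
diversity}. The ratios may converge at any rate. The matrices for different
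$D$ are defined on one probability space and may depend on each other in any
way.

\section{Spectral Analysis from One Resolvent Entry}
\label{sec:spectrum}

\subsection{The Limiting Spectrum}

\begin{theorem}[Theorem~1 of \citealp{takanami}]
\label{thm:main}
Put $s_\pm=(\sqrt\rho\pm\sqrt\kappa)^2/(\rho\kappa)$. With probability one,
$\nu_D$ converges weakly to
\begin{equation}
  \nu_S(\dd s)=\bigl(1-\min(\rho,\kappa)\bigr)\,\delta_0(\dd s)
  +\mathbf{1}_{[s_-,s_+]}(s)\,\frac{\rho\kappa}{2\pi s}
   \sqrt{(s_+-s)(s-s_-)}\;\dd s .
  \label{eq:nu}
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:proof}. The three regimes $\rho<\kappa$,
$\rho=\kappa$ and $\rho>\kappa$ are treated together, and the argument rests
on two observations.

\paragraph{The Recursion Is Exact.}
The Schur complement formula expresses a diagonal resolvent entry through a
quadratic form $g^\top Rg$, where $g$ is a Gaussian vector and $R$ is an
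independent resolvent. The usual next step is to approximate this form by
$\tr R$ and then compare $\tr R$ with the original trace. We use instead the
rotational invariance of $R$, which gives $g^\top Rg\eqd|g|^2R_{11}$. The
recursion thus closes on diagonal entries, and the only new randomness in each
step is the length of $g$.

\paragraph{Averaging Needs No Cancellation.}
One diagonal entry is within $\mathcal{O}(D^{-1/2})$ of a deterministic value
in $L^4$. This is already enough for almost sure convergence. The triangle
inequality transfers the bound to the normalized trace, whatever the
dependence between the entries.

\subsection{Implications}

\paragraph{Steps That Are No Longer Needed.}
Table~\ref{tab:comparison} compares the ingredients of the short proofs. Each
of the earlier ones also passes between the density and its complex Stieltjes
transform, which involves choosing a root of a quadratic equation. We compare
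the resolvent directly with an explicit real function, and finish with one
trigonometric integral and the Stone--Weierstrass theorem. The earlier methods
do give more in other directions: non-Gaussian data (Yaskov), the optimal order
of the variance (Pastur), and general $\beta$-ensembles (Duy).
Theorem~\ref{thm:main} requires none of these.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}L{0.17\textwidth}L{0.42\textwidth}L{0.33\textwidth}@{}}
\toprule
\textbf{Proof} & \textbf{Finding the limit} &
\textbf{Almost sure convergence of the empirical spectrum}\\
\midrule
\citet{yaskov} & Sherman--Morrison formula, concentration of quadratic forms,
rank-one perturbation bounds & Martingale concentration\\
\addlinespace
\citet{pastur99,pastur05} & Derivatives of the resolvent, Gaussian integration
by parts, factorization of a second moment & Second moment identity or
Poincar\'e--Nash inequality\\
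\addlinespace
\citet{duy} & Full bidiagonal model, convergence of moments, limiting Jacobi
operator & Law of the eigenvector weights and a comparison theorem\\
\addlinespace
This paper & Schur complement, one rotation, one scalar inequality &
The same bound, averaged over the diagonal\\
\bottomrule
\end{tabular}
\caption{\textbf{One estimate does the work of two arguments.} Ingredients of
short proofs of the Marchenko--Pastur law.}
\label{tab:comparison}
\end{table}

\paragraph{The Resolvent Formula Becomes a Consequence.}
\citet{takanami} start from a quoted formula for the resolvent of $S$, which
also enters their saddle-point equations. It follows from our proof. For
$z<0$, apply Theorem~\ref{thm:main} to $s\mapsto1/(s-z)$ and use
Lemma~\ref{lem:integral} with $t=-1/z$. Almost surely,
\[
  \frac1D\tr(S-zI_D)^{-1}\longrightarrow
  \frac{\rho+\kappa-\rho\kappa z-2
  -\sqrt{(\rho+\kappa-\rho\kappa z)^2-4\rho\kappa}}{2z}.
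\]

\section{Conclusion}

We have proved the limiting spectrum of the task matrix from first principles.
Rotational invariance gives an exact recursion for one resolvent entry, and
the recursion is a contraction far from the spectrum. Measuring the error in
$L^4$ then yields the limit and the almost sure convergence in the same step.

\appendix

\section{Summary of Notations}
\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$D,\ r,\ M_0$ & Ambient dimension, subspace dimension, number of tasks\\
$\nu_D,\ \nu_S$ & Empirical spectral distribution of $S$ and its limit\\
$u_{p,q},\ a(x,y)$ & A diagonal resolvent entry and its deterministic
approximation\\
$\|Z\|_4,\ \eqd$ & The norm $(\E|Z|^4)^{1/4}$; equality in distribution\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminary Lemmas}
\label{app:lemmas}

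\subsection{An Exact Recursion for One Entry}

Fix $\tau>0$. For $p\ge1$, $q\ge0$ and a standard Gaussian matrix
$G\in\R^{p\times q}$, put
\[
  u_{p,q}=\bigl[(I_p+\tau GG^\top)^{-1}\bigr]_{11}\in(0,1].
\]
A matrix product over an empty dimension is zero, so $u_{p,0}=1$. Since
$OG\eqd G$ for every orthogonal matrix $O$,
\begin{equation}
  e^\top(I_p+\tau GG^\top)^{-1}e\eqd u_{p,q}
  \qquad\text{for every fixed unit vector } e\in\R^p .
  \label{eq:rotation}
\end{equation}

\begin{lemma}
\label{lem:recursion}
For $p,q\ge1$ there are random variables $X\sim\chi^2_q$ and
$u'\eqd u_{q,p-1}$ such that
\begin{equation}
  u_{p,q}=\frac1{1+\tau Xu'} .
  \label{eq:recursion}
\end{equation}
\end{lemma}

\begin{proof}
Let $g^\top$ be the first row of $G$, and let $Y\in\R^{(p-1)\times q}$ consist
of the other rows. The Schur complement formula and the identity
$I_q-\tau Y^\top(I_{p-1}+\tau YY^\top)^{-1}Y=(I_q+\tau Y^\top Y)^{-1}$ give
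\[
  \frac1{u_{p,q}}
  =1+\tau g^\top g-\tau^2g^\top Y^\top(I_{p-1}+\tau YY^\top)^{-1}Yg
  =1+\tau g^\top(I_q+\tau Y^\top Y)^{-1}g .
\]
Take $X=|g|^2$, $e=g/|g|$ and $u'=e^\top(I_q+\tau Y^\top Y)^{-1}e$. The matrix
$Y^\top\in\R^{q\times(p-1)}$ is standard Gaussian and independent of $g$.
Applying \eqref{eq:rotation} conditionally on $g$ gives $u'\eqd u_{q,p-1}$.
\end{proof}

\subsection{The Contraction Estimate}

We first solve the deterministic counterpart of \eqref{eq:recursion}. For
$x,y\ge0$, define
\[
  m(x,y)=\frac{2}{1+x+y+\sqrt{(1+x+y)^2-4xy}},
  \qquad a(x,y)=1-y\,m(x,y).
\]
The radicand equals $1+2(x+y)+(x-y)^2\ge1$, so $m$ is smooth and symmetric,
with values in $(0,1]$. Hence on $[0,\frac12]^2$ the function $a$ is positive
and has a finite Lipschitz constant $K$. The quadratic formula gives
$xy\,m^2-(1+x+y)m+1=0$, that is,
\[
  m=(1-ym)(1-xm)=a(x,y)\,a(y,x).
\]
Substituting this into $a=1-ym$ yields
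\begin{equation}
  a(x,y)=\frac1{1+y\,a(y,x)} .
  \label{eq:fixed}
\end{equation}

\begin{lemma}
\label{lem:contraction}
For all $\tau>0$, $p\ge1$ and $q\ge0$ with $\tau p\le\frac12$ and
$\tau q\le\frac12$,
\[
  \|u_{p,q}-a(\tau p,\tau q)\|_4\le(4+K)\sqrt\tau .
\]
\end{lemma}

\begin{proof}
Fix $\tau\le\frac12$. Let $\varepsilon$ be the maximum of the left-hand side
over the finitely many pairs allowed in the statement, and let $(p,q)$ attain
it. If $q=0$, then $\varepsilon=0$, because $u_{p,0}=1=a(\tau p,0)$. Otherwise
$(q,p-1)$ is also an allowed pair. Put $x=\tau p$ and $y=\tau q$, and subtract
\eqref{eq:fixed} from \eqref{eq:recursion}. The map $w\mapsto1/(1+w)$ is
$1$-Lipschitz on $[0,\infty)$ and $0<u'\le1$, so
\begin{align*}
  |u_{p,q}-a(x,y)|
  &\le|\tau Xu'-y\,a(y,x)|\\
  &\le|\tau X-y|+y\,|u'-a(y,x-\tau)|+yK\tau .
\end{align*}
The fourth central moment of $\chi^2_q$ is $12q(q+4)\le60q^2$, which gives
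$\E|\tau X-y|^4\le60y^2\tau^2\le(2\sqrt\tau)^4$. Also
$\|u'-a(y,x-\tau)\|_4\le\varepsilon$, since $u'\eqd u_{q,p-1}$. Taking $L^4$
norms and using $y\le\frac12$, we obtain
\[
  \varepsilon\le2\sqrt\tau+\tfrac12\,\varepsilon+\tfrac12K\tau .
\]
Thus $\varepsilon\le4\sqrt\tau+K\tau\le(4+K)\sqrt\tau$.
\end{proof}

\subsection{The Transform of the Limiting Measure}

The remaining lemma is a classical calculation, included for completeness.

\begin{lemma}
\label{lem:integral}
The measure $\nu_S$ in \eqref{eq:nu} is a probability measure, and for $t>0$,
\[
  \int\frac{\nu_S(\dd s)}{1+ts}=1-t\,m(t/\kappa,\,t/\rho).
\]
\end{lemma}

\begin{proof}
For $c\ge2h>0$ we have
\begin{equation}
  J(c,h):=\frac2\pi\int_0^\pi\frac{\sin^2\theta\,\dd\theta}{c-2h\cos\theta}
  =\frac{2}{c+\sqrt{c^2-4h^2}} .
  \label{eq:J}
\end{equation}
Indeed, write the right-hand side as $1/b$ and put $\zeta=h/b\in(0,1]$. Then
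$c-2h\cos\theta=b(1-2\zeta\cos\theta+\zeta^2)$. If $\zeta<1$, insert the
geometric series
$\sin\theta/(1-2\zeta\cos\theta+\zeta^2)=\sum_{k\ge0}\zeta^k\sin((k+1)\theta)$.
Only $k=0$ survives the integration, and it contributes $1/b$. If $\zeta=1$,
the integrand is $(1+\cos\theta)/(2b)$, with the same result.

Now take $c=1/\rho+1/\kappa$ and $h=1/\sqrt{\rho\kappa}$, so that
$s_\pm=c\pm2h$. The substitution $s=c-2h\cos\theta$ turns the continuous part
of $\nu_S$ into $\frac{2}{\pi s}\sin^2\theta\,\dd\theta$ on $(0,\pi)$. Its mass
is $J(c,h)=\min(\rho,\kappa)$, so $\nu_S$ has mass one. Therefore
\[
  \int\frac{\nu_S(\dd s)}{1+ts}
  =1-t\int\frac{s\,\nu_S(\dd s)}{1+ts}
  =1-t\,J(1+tc,\,th)
  =1-t\,m(t/\kappa,\,t/\rho).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Let $T$ be the set of rational numbers in $(0,\frac12\min(\rho,\kappa))$, and
let $f_t(s)=1/(1+ts)$. Fix $t\in T$ and put
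\[
  \tau=\frac{tD}{rM_0},\qquad U_D=\frac1r\tr(I_r+\tau VV^\top)^{-1}.
\]
Then $\tau=\mathcal{O}(1/D)$, $\tau r\to t/\kappa<\frac12$ and
$\tau M_0\to t/\rho<\frac12$. By \eqref{eq:rotation}, $U_D$ is an average of
$r$ variables, each distributed as $u_{r,M_0}$. The triangle inequality in
$L^4$ and Lemma~\ref{lem:contraction} give, for all large $D$,
\[
  \E\,|U_D-a(\tau r,\tau M_0)|^4\le(4+K)^4\tau^2=\mathcal{O}(D^{-2}).
\]
Hence $\sum_D|U_D-a(\tau r,\tau M_0)|^4$ has finite expectation, and its terms
tend to zero almost surely. By continuity of $a$, we get
$U_D\to a(t/\kappa,t/\rho)$ almost surely.

By \eqref{eq:S} and $A^\top A=I_r$, the eigenvalues of $tS$ are those of
$\tau VV^\top$ together with $D-r$ zeros. Lemma~\ref{lem:integral} now shows
that, almost surely,
\begin{equation}
  \int f_t\,\dd\nu_D=1-\frac rD\,(1-U_D)
  \longrightarrow1-t\,m(t/\kappa,\,t/\rho)=\int f_t\,\dd\nu_S .
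  \label{eq:convergence}
\end{equation}
Since $T$ is countable, this holds for all $t\in T$ on one event of
probability one.

It remains to pass to general test functions. Let $C_0$ be the space of
continuous functions on $[0,\infty)$ that vanish at infinity, with the
supremum norm. Let $F\subset C_0$ be the closed linear span of
$\{f_t:t\in T\}$. For distinct $t,t'\in T$,
\[
  f_tf_{t'}=\frac{tf_t-t'f_{t'}}{t-t'}\in F .
\]
Since $\sup|f_t-f_{t'}|\le|t-t'|/t$, letting $t'\to t$ within $T$ gives
$f_t^2\in F$ as well. Thus $F$ is a closed algebra. Each $f_t$ separates
points and vanishes nowhere, so $F=C_0$ by the Stone--Weierstrass theorem.

All the measures in \eqref{eq:convergence} have mass one, so the convergence
extends to uniform limits of linear combinations of the $f_t$. On the same
event, therefore, $\int f\,\dd\nu_D\to\int f\,\dd\nu_S$ for every $f\in C_0$.
Because $\nu_S$ is a probability measure, this is weak convergence. \qed

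\end{document}
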